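# The Finite Context and Kernel Properties of Subsets of $a^*b^*$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kanazawa and Yoshinaka separated the strong, weak, and very weak finite context properties, as well as the strong and weak finite kernel properties, using languages with closed sets that are not context-free. We show that each of these separations already occurs among the deterministic one-counter languages contained in $a^*b^*$, with two contexts or two kernel strings per nonterminal. The number two is optimal: with one context, or with one kernel string, the three variants define the same subsets of $a^*b^*$. We also show that every context-free subset of $a^*b^*$ has a grammar whose nonterminals generate closed sets, and that this fails in $a^*b^*c^*$.

**Keywords:** grammatical inference, distributional learning, finite context property, finite kernel property, bounded languages, semilinear sets

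## 1 Introduction

The distributional learners of Clark [1] and Yoshinaka [12] name each nonterminal of a context-free grammar by a finite set of contexts or a finite set of strings. Each name denotes a *closed* set of strings, determined by the target language. The *strong* finite context property (FCP) and finite kernel property (FKP) require a nonterminal to generate exactly this set. The *weak* properties require it to generate a subset with the same closure. Kanazawa and Yoshinaka [7] found that the learners need only the *very weak* properties, which require the named sets to be consistent with the productions. They proved that the three variants of the FCP define three different classes of languages, answering a question from [13], and that the variants of the FKP define two.

Subsequent work has enlarged the learnable classes by allowing negative contexts [8] and extended regular expressions [9] as names; see [6] for a survey. Here we ask how simple a language can be and still distinguish the original properties. The separating languages of [7] are unbounded and have seven and nine letters. Both proofs hide the strings $c^id^ie^i$ in a closed set, which no nonterminal can then generate. One might therefore expect the distinctions to disappear when closures preserve context-freeness. Closures do preserve it in $a^*b^*$, whose context-free subsets are the subsets of $\mathbb N^2$ definable in Presburger arithmetic [5]. We know of no earlier separation of these variants by bounded or by deterministic languages.

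We show that all three separations hold for subsets of $a^*b^*$ accepted by deterministic one-turn one-counter automata (Theorems 11 and 14). As in [7], two contexts or two strings per nonterminal suffice. In one respect our statement is weaker. A single grammar in [7] has both weak properties, while our language has one grammar for each. We prove that this is unavoidable for that language.

These examples are minimal in two senses. Context-free subsets of $a^*$ are regular and have all the properties. Within $a^*b^*$, the three variants coincide if only one context, or only one string, is allowed per nonterminal (Theorem 17).

Two other results of [7] cannot be brought down to $a^*b^*$. The first is the existence of a context-free language with no grammar whose nonterminals all generate closed sets, from which the separation of the strong and weak properties was deduced. We show that such a language exists in $a^*b^*c^*$ but not in $a^*b^*$ (Theorem 20). So our separations need a different argument. The second is the existence of a language with the FKP but without the very weak FCP (Proposition 21).

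## 2 Preliminaries

Following [7], a context-free grammar (CFG) $G$ may have several initial nonterminals, and $L(G,A)$ is the set of terminal strings derived from $A$. We assume that every nonterminal occurs in a derivation of some string in $L=L(G)$. Deleting the others preserves all the properties below.

For a set $X$ of strings, $X^\triangleright$ is the set of its *contexts*, the pairs $(u,v)$ with $uXv\subseteq L$. For a set $C$ of pairs, $C^\triangleleft$ is the set of strings $x$ with $uxv\in L$ for all $(u,v)\in C$. The sets $C^\triangleleft$ are *closed*, and $X^{\triangleright\triangleleft}$ is the least closed superset of $X$. We have [2]

$$(XY)^\triangleright=(X^{\triangleright\triangleleft}\,Y^{\triangleright\triangleleft})^\triangleright. \tag{1}$$

A set is *$k$-context-generated* if it equals $C^\triangleleft$ with $|C|\le k$, and *$k$-kernel-generated* if it equals $K^{\triangleright\triangleleft}$ with $|K|\le k$.

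A *sound pre-fixed point* (SPP) assigns a set $X_A$ to each nonterminal so that $X_A\supseteq w_0X_{A_1}w_1\cdots X_{A_n}w_n$ for each production $A\to w_0A_1w_1\cdots A_nw_n$, and the sets assigned to the initial nonterminals have union $L$. It follows that $L(G,A)\subseteq X_A$. Both $(L(G,A))_A$ and $(L(G,A)^{\triangleright\triangleleft})_A$ are SPPs [7, Proposition 1]. The grammar has

- the *strong $k$-FCP* if every $L(G,A)$ is $k$-context-generated;
- the *weak $k$-FCP* if every $L(G,A)^{\triangleright\triangleleft}$ is $k$-context-generated;
- the *very weak $k$-FCP* if some SPP consists of $k$-context-generated sets.

The variants of the $k$-FKP are defined likewise with kernel-generated sets. Omitting $k$ means "for some $k$".

A *pump* of $A$ is the Parikh vector of a nonempty terminal string $uv$ such that $A\Rightarrow^* uAv$. Its *length* is $|uv|$. A pump of a derivation tree is a pump of a nonterminal occurring in it. Adding any sum of such pumps to the Parikh vector of the yield gives the Parikh vector of another string derived from the root. The usual proof of Parikh's theorem establishes the following converse.

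**Lemma 1** ([11]; see [10, Lecture H])**.** *For every CFG there is a constant $D$ with the following property. For each derivation tree $\tau$ with a terminal yield, there is such a tree $\tau_0$ with at most $D$ nodes, the same root label, and the same set of nonterminals, such that the Parikh vector of the yield of $\tau$ is that of $\tau_0$ plus a sum of pumps of $\tau$, each of length at most $D$.*

In a smallest derivation tree of a string in $L$, no path repeats a nonterminal that has no pump. Cutting such a tree at the topmost nodes whose labels have pumps therefore leaves one of finitely many sentential forms. We call them the *top forms* of $G$.

A finite family of languages is *self-generating* if each member is a finite union of singletons and sets $uX'v$, where $X'$ is a member and $uv\ne\varepsilon$. Read these decompositions as productions. By induction on the length of strings, each nonterminal of the resulting linear grammar generates the corresponding member. For regular $L$, the sets $\{(u,\varepsilon)\}^\triangleleft$ form such a family, and so do the sets $\{w\}^{\triangleright\triangleleft}$. Hence every regular language has a grammar with the strong 1-FCP and one with the strong 1-FKP.

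## 3 Languages in the Plane

Let $L\subseteq a^*b^*$. We identify the string $a^mb^n$ with the point $(m,n)\in\mathbb N^2$. A point $(i,j)$ also stands for the context $(a^i,b^j)$, and in a production $(i,j)+A$ abbreviates $a^iAb^j$. The monoid generated by a set $P$ of vectors is written $\langle P\rangle$. The *slope* of $(m,n)\ne(0,0)$ is $n/m\in[0,\infty]$, and the vector is *oblique* if $m,n>0$. Lemma 1 gives:

$$\text{if a tree has yield $(m,n)$ with $n-\beta m>D$, where $\beta\geq0$, then it has a pump of slope $>\beta$.} \tag{2}$$

For $T\subseteq\mathbb N^2$, put
$$L/T=\{x\in\mathbb N^2\mid x+T\subseteq L\}.$$
If $T\neq\emptyset$, this is $T^\triangleleft$. A subset of $a^*b^*$ is *unary* if it is contained in $a^*$ or in $b^*$. If $X$ is not unary, all its contexts lie in $a^*\times b^*$, so $X^\triangleright=L/X$.

We write $A\Rightarrow c+B$ if $A\Rightarrow^*uBv$ and $c$ is the Parikh vector of $uv$. Then $c+X_B\subseteq X_A$ in every SPP. If $A$ is initial, we call $c$ an *outside* of $B$. Note that $X_A$ is not unary when $A$ has an oblique pump.

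A finite nonempty set $T\subseteq\mathbb N^2$ is *$p$-stable* if $L/T+p\subseteq L/T$. Both context sets and kernels give stable sets.

**Lemma 2.** *Let $X_A$ be a non-unary component of an SPP, and let $p$ be a pump of $A$.*

(i) *If $X_A$ is finitely context-generated, then $X_A=L/T$ for a $p$-stable $T$. Any point of $L/X_A$ may be added to $T$.*

(ii) *If $X_A$ is finitely kernel-generated, then $X_A=L/(L/K)$ for a $p$-stable $K\subseteq X_A$. Any point of $X_A$ may be added to $K$.*

*Proof.* Part (i) follows from $X_A+p\subseteq X_A$. For (ii), enlarge the kernel within $X_A$ so that it is not unary. Then $L/K=L/X_A$, and $t+X_A\subseteq L$ implies $t+p+X_A\subseteq L$. $\square$

Our examples have a common form. The *class* of $x=(m,n)$ is $[x]=m\bmod 100$, and arithmetic on classes is modulo 100. A *table* lists some classes and gives each a condition from the first column below, with $\beta$ a positive integer depending on the class. Its language consists of the points of the listed classes that satisfy their conditions. A deterministic one-turn one-counter automaton accepts this language: it counts the $a$'s, remembers their number modulo 100, and then decrements once for every $\beta$ occurrences of $b$.

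A *ray* is a set $x+\mathbb Nd\subseteq\mathbb N^2$ with $d\ne(0,0)$ and $[d]=0$. Its class is $[x]$ and its slope is that of $d$. Each ray is eventually inside or eventually outside a table language $L$. For a rational or infinite slope $s$, let $E(s)$ be the set of classes in which *some* ray of slope $s$ is eventually in $L$. Let $F(s)$ be the set of classes in which *every* such ray is. These sets can be read off the table:

| condition | the class is in $E(s)$ | the class is in $F(s)$ |
|---|---|---|
| $n\le\beta m$ | iff $s\le\beta$ | iff $s<\beta$ |
| $n\ge\beta m$ | iff $s\ge\beta$ | iff $s>\beta$ |
| $n=\beta m$ | iff $s=\beta$ | never |
| $n\ne\beta m$ | always | iff $s\ne\beta$ |
| true | always | always |

If $z+\mathbb Np\subseteq L$ and $p$ has slope $s$, then $[z]\in E(s)$. In particular,

$$\text{if $T$ is $p$-stable, $p$ has slope $s$, and $x\in L/T$, then $[x]+[T]\subseteq E(s)$.} \tag{3}$$

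The proof of [7, Proposition 2(i)] finds an unintended string accepted by a finite context set and pumps it out of the language. The next lemma is a systematic version of that idea.

**Lemma 3.** *Let $L$ be a table language, $T$ a $p$-stable set with $p\neq(0,0)$, and $R$ a translate of $[T]$. If $R\subseteq F(s)$, then $R\subseteq F(s')$ for every rational $s'$ strictly between $s$ and the slope of $p$.*

*Proof.* Let $R=\rho+[T]$ and $t\in T$, and consider a ray $x+\mathbb Nd'$ of slope $s'$ and class $\rho+[t]$. Since $d'$ is oblique, we may drop an initial part of the ray and assume $x-t\in\mathbb N^2$. Choose positive integers $i,j$ and a vector $d$ of slope $s$ and class 0 with $id'=d+jp$. Since $T$ is finite and $R\subseteq F(s)$, we have $x-t+kd\in L/T$ for all large $k$. Stability gives $x-t+kid'\in L/T$, so $x+kid'\in L$. The ray thus meets $L$ infinitely often, and hence is eventually in $L$. $\square$

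Call a table language *admissible* if class 0 has a condition $n\le\beta m$, classes 50 and 51 have the condition $n\le m$, and $F(0)+50=F(0)$. In the rest of this section, $L$ is admissible.

**Lemma 4.** *If $T$ is $p$-stable with $p\neq(0,0)$, and some translate $R\subseteq F(0)$ of $[T]$ contains 0 or 1, then $p$ has slope at most 1.*

*Proof.* The translate $R+50$ is contained in $F(0)$ and contains 50 or 51. Neither class belongs to $F(s')$ for any $s'>1$. Apply Lemma 3. $\square$

Now let $G$ be a CFG for $L$ with a finitely context-generated SPP $(X_A)_A$. The next lemma forces $G$ to have a nonterminal whose contexts come from a few classes. The one after it identifies points that such a nonterminal cannot generate.

**Lemma 5.** *Let $s>2$ be a rational non-integer with $0\in F(s)\subseteq F(0)$. There are a nonterminal $A$, a pump $p$ of $A$ of slope at most 1, an outside $c$ of $A$, and a $p$-stable set $T\ni c$ such that*
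$$X_A=L/T\qquad\text{and}\qquad [T]-[c]\subseteq F(s).$$
*Moreover, some tree with root $A$ has a pump of slope greater than 2 and a yield $y$ with $[c+y]=0$.*

*Proof.* Fix a finite generating set of contexts for each component of the SPP. Take a sufficiently large $z\in L$ of class 0 and slope $s$, and a top form $\alpha$ deriving it. We first show that $X_B$ is not unary for any nonterminal $B$ in $\alpha$.

If $X_B\subseteq b^*$, then $B$ has a pump of slope $\infty$. This is impossible because $0\notin E(\infty)$.

Suppose $X_B\subseteq a^*$, and let $a^i$ be the part of $z$ derived from $B$. Since $X_B$ is infinite, its contexts lie in $a^*\times a^*b^*$. Let $T_B$ be the set of Parikh vectors of its generating contexts. Then $a^j\in X_B$ if and only if $(j,0)+T_B\subseteq L$. Pumping $B$ shows $i+[T_B]\subseteq E(0)=F(0)$, so also $i+50+[T_B]\subseteq F(0)$. There is a number $j_0\equiv50\pmod{100}$, depending only on $T_B$, such that $a^j\in X_B$ whenever $j\ge j_0$ and $j+[T_B]\subseteq F(0)$. Hence $a^{i+j_0}\in X_B$ and $z+(j_0,0)\in L$. But this point has class 50 and, for large $z$, violates $n\le m$.

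Two nonterminal occurrences with non-unary components would put a $b$ before an $a$ in a string of $L$. Since $z$ is large, $\alpha$ therefore has exactly one nonterminal occurrence, say of $A$. It gives an outside $c$ of bounded size, and $y=z-c\in L(G,A)$.

Let $p$ be a pump of $A$, and let $T$ consist of $c$ and the generating contexts of $X_A$. The points of $y+T$ lie in $L$ within a bounded distance of $z$. Since $s$ is not an integer, their classes are in $F(s)$ when $z$ is large. These classes form the set $[T]-[c]$, which contains 0. Lemma 4 now bounds the slope of $p$. The last assertion follows from (2), as $s>2$. $\square$

**Lemma 6.** *Let $X_A=L/T$, let $c\in T$ be an outside of $A$, and let $h\in[T]-[c]$. Suppose that class $h+1$ has the condition $n\le\gamma m$, and that $\beta\ge1$ satisfies $E(s)\subseteq F(0)$ for all $s\in(\beta,\gamma]$. Then $n-\beta m\le D$ for every $x=(m,n)\in L(G,A)$ with $[c+x]=1$.*

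*Proof.* Otherwise (2) gives $A\Rightarrow c'+B$ and $x=c'+y$, where $y\in L(G,B)$ and $B$ has a pump $q$ of slope $s>\beta$. Since $x+T+\mathbb Nq\subseteq L$, we have $h+1\in E(s)$, so $s\le\gamma$. Thus $q$ is oblique, and Lemma 2 gives $X_B=L/T'$ for a $q$-stable $T'$ containing $c+c'$. By (3), $[y]+[T']\subseteq E(s)\subseteq F(0)$. This set contains $[y+c+c']=1$, so $s\le1$ by Lemma 4, a contradiction. $\square$

## 4 The Strong vs. Weak Properties in $a^*b^*$

Let $L_1$ be the language of the following table.

| $m\bmod 100$ | condition |
|---|---|
| 0, 1 | $n\le3m$ |
| 2, 5, 52, 55 | $n\le2m$ |
| 50, 51 | $n\le m$ |
| 12 | $n=m$ |
| 20, 29 | $n\ge3m$ |

Here $F(0)=\{0,1,2,5\}+\{0,50\}$, so $L_1$ is admissible. Since $20\in F(4)\setminus F(2)$, Lemma 3 shows that

$$\text{if $T$ is $p$-stable and $p$ has slope at most 1, then $[T]$ is not a singleton.} \tag{4}$$

**Lemma 7.** *No CFG for $L_1$ has the strong FCP.*

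*Proof.* Consider any finitely context-generated SPP, and apply Lemma 5 with $s=5/2$. Since $F(5/2)=\{0,1\}$, (4) gives $[T]-[c]=\{0,1\}$. As $\{1,2\}\subseteq F(3/2)$, every ray of slope $3/2$ and class $1-[c]$ is eventually in $X_A=L_1/T$.

For $1<s\le2$ we have $E(s)=\{0,1,2,5,52,55\}\subseteq F(0)$. So Lemma 6 applies with $h=\beta=1$ and $\gamma=2$, and these rays are eventually outside $L(G,A)$. Hence $X_A\ne L(G,A)$. $\square$

**Lemma 8.** *A CFG for $L_1$ with the very weak FKP has neither the very weak FCP nor the strong FKP.*

*Proof.* Let $G$ have a finitely kernel-generated SPP $(X_A)_A$. We claim that the following situation cannot occur.

> $(*)$ A nonterminal $A$ has an outside $c$ and a pump $p$ of slope $s_1\le1$. Some tree with root $A$ has a pump $q$ of slope $s_2>2$ and a yield $x$ with $[c+x]=0$.

Suppose it does. Write $A\Rightarrow c'+B$ and $x=c'+y$, where $y\in L(G,B)$ and $q$ is a pump of $B$. Since $0\in E(s_2)$, we have $s_2\le3$, so $q$ is oblique. Lemma 2 gives a $q$-stable $K\subseteq X_B$ containing $y$. Now $c+c'+K+\langle p,q\rangle\subseteq L_1$, so
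$$0\in[c+c']+[K]\subseteq E(s_1)\cap E(s_2)=\{0,1\}\subseteq F(0).$$
This contradicts Lemma 4, proving the claim.

By Lemma 5 with $s=5/2$, the very weak FCP implies $(*)$. It remains to derive $(*)$ from the strong FKP.

Take a large $z\in L_1$ of class 12. Then $z=c+y$, where $c$ is an outside of a nonterminal $A$ with a pump $p$, and $y\in L(G,A)$. The slope of $p$ must be 1. By the strong FKP and Lemma 2, $L(G,A)=L_1/(L_1/K)$ for a $p$-stable $K\subseteq L(G,A)$ containing $y$. By (3), every $t\in L_1/K$ satisfies
$$[t]+[K]\subseteq E(1)=F(0)\cup\{12\}.$$
This applies to $t=c$. By (4), $[c]+[K]$ contains both 12 and some $\rho\in F(0)$.

No $\delta\ne0$ satisfies $\{12,\rho\}+\delta\subseteq E(1)$. Indeed, such a $\delta$ would have $12+\delta\in F(0)$, leaving two cases.

- If $\rho+\delta\in F(0)$, then $12-\rho$ is congruent modulo 50 to a number in $[-5,5]$. But its residue is 7, 10, 11, or 12.
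- If $\rho+\delta=12$, then $24-\rho\in F(0)$. But its residue modulo 50 is 19, 22, 23, or 24.

Consequently every $t\in L_1/K$ has class $[c]$, and $t+y$ lies on the line $n=m$. Thus $t=c+(e,e)$, where $100\mid e$ and $e\ge-c_1$, with $c_1$ the first coordinate of $c$.

Choose $x$ so that $c+x=(m,5m/2)$ with $m\ge4c_1$ a large multiple of 100. For each $t$ as above, $t+x=(m+e,5m/2+e)$ has class 0 and satisfies its condition. Hence $x\in L(G,A)$. By (2), a tree for $x$ has a pump of slope greater than 2, so $(*)$ holds. $\square$

For the positive results, let $Z_d$ be the set of classes $\rho$ such that both $\rho$ and $\rho+d$ are listed in the table. Inspection gives
$$Z_1=\{0,1,50,51\},\quad Z_3=\{2,52\},\quad Z_9=\{20\},\quad Z_{12}=Z_{20}=\{0\}.$$
It follows that the sets $U_i=L_1/T_i$ are as follows:
$$\begin{aligned}
T_1&=\{(0,0),(12,12)\}, & U_1&=\{(m,n): 100\mid m,\ n=m\},\\
T_2&=\{(2,4),(5,10)\}, & U_2&=\{(m,n): 50\mid m,\ n\le2m\},\\
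T_3&=\{(0,0),(20,60)\}, & U_3&=\{(m,n): 100\mid m,\ n=3m\},\\
T_4&=\{(20,60),(29,87)\}, & U_4&=\{(m,n): 100\mid m,\ n\ge3m\}.
\end{aligned}$$
Each $U_i$ is a finitely generated monoid. Fix a finite set of generators for it.

**Lemma 9.** *There is a linear CFG for $L_1$ with the weak 2-FCP.*

*Proof.* Let $X=L_1/\{(0,0),(1,3)\}$. It consists of the points of classes 0, 1, 50, 51 that satisfy, respectively,
$$n\le3m,\qquad n\le2m-1,\qquad n\le m-2,\qquad n\le m.$$
Let $G$ have the initial nonterminal $S$ and the productions
$$\begin{aligned}
B_i&\to\varepsilon\mid v+B_i &&(v\text{ a generator of }U_i),\\
A&\to(100,0)+A\mid(100,j)+B_3 &&(j\le300),\\
A&\to (m,n)+B_1 &&((m,n)\in X,\ m<200),\\
S&\to A\mid(1,j)+A &&(j\le3),\\
S&\to(12,12)+B_1\mid(50,49)+B_1\mid(50,50)+B_1,\\
S&\to(\rho,j)+B_2 &&(\rho\in\{2,5\},\ j\le2\rho),\\
S&\to(\rho,3\rho)+B_4 &&(\rho\in\{20,29\}).
\end{aligned}$$
We have $L(G,B_i)=U_i$ and $L(G,A)\subseteq X$. The set $L(G,A)$ contains $(1,1)$ and all points of $X$ of classes 0, 50, and 51. All productions of $S$ stay within $L_1$, and together they cover each row of the table. Hence $L(G,S)=L_1=\{(\varepsilon,\varepsilon)\}^\triangleleft$.

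It remains to show $X\subseteq L(G,A)^{\triangleright\triangleleft}$. Let $t$ be a context of $L(G,A)$. The points of class 0 force $[t]\in E(0)\cap E(3)=\{0,1\}$. So $t+(1,1)$ is a point of $L_1$ of class 1 or 2, and its condition is $n\le\beta m$ with $\beta\ge2$. Every $x\in X\setminus L(G,A)$ has the form $(1,1)+(100k,j)$ with $k\geq0$ and $-1\le j\le200k$. Hence $t+x$ satisfies the same condition and lies in $L_1$. $\square$

**Lemma 10.** *There is a linear CFG for $L_1$ with the weak 2-FKP.*

*Proof.* For $\rho\in\{50,100\}$, let $\mathcal K_\rho$ be the family of subsets $\{(\rho,i),(\rho+1,j)\}$ of $L_1$ with $i+j>0$. The nonterminals are $T_1,\dots,T_4$ and the members of $\mathcal K_{50}\cup\mathcal K_{100}$, and all are initial. Each is a non-unary two-element set $K\subseteq L_1$, with closure $X_K=L_1/(L_1/K)\subseteq L_1$. The productions are
$$\begin{aligned}
K&\to(m,n) &&(K\text{ any nonterminal},\ (m,n)\in X_K,\ m,n\le400),\\
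T_i&\to v+T_i &&(v\text{ a generator of }U_i),\\
K&\to(100,j)+K &&(K\in\mathcal K_{50}\cup\mathcal K_{100},\ j\le100),\\
T_3&\to K &&(K\in\mathcal K_{100}).
\end{aligned}$$

We check that the sets $X_K$ respect these productions. If $K$ is $v$-stable, then $v+X_K\subseteq X_K$. This covers the second line, since $U_i$ is a monoid. It also covers the third: as $Z_1=\{0,1,50,51\}$, any translate of $K$ inside $L_1$ meets only classes with conditions $n\le\beta m$. For the fourth line, $X_{T_3}=L_1/U_3$ contains all points of $L_1$ of classes 0 and 1. It therefore contains $K$ and hence $X_K$.

The nonterminals $T_1$, $T_2$, and $T_4$ generate all points of $L_1$ of classes 12; 2, 5, 52, 55; and 20, 29, respectively. The members of $\mathcal K_{50}$ generate those of classes 50 and 51, and $T_3$ generates those of classes 0 and 1. So the grammar generates $L_1$. Since $K\subseteq L(G,K)\subseteq X_K$, the closure of $L(G,K)$ is $K^{\triangleright\triangleleft}$. $\square$

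**Theorem 11.** *There is a deterministic one-turn one-counter language contained in $a^*b^*$ that has a linear CFG with the weak 2-FCP and a linear CFG with the weak 2-FKP, but no CFG with the strong FCP or the strong FKP. Moreover, no single CFG for it has both the very weak FCP and the very weak FKP.*

## 5 The Weak vs. Very Weak Finite Context Property in $a^*b^*$

In Lemma 9, closure restores the points that $A$ fails to generate. To prevent this, we delete a line from one class. A nonterminal that stays below that line acquires an extra context, which is incompatible with its pump. Let $L_2$ be the language of the following table.

| $m\bmod100$ | condition |
|---|---|
| 1 | true |
| 2 | $n\ne2m$ |
| 0, 4 | $n\le4m$ |
| 5, 11, 55, 61 | $n\le3m$ |
| 20 | $n\le2m$ |
| 50, 51, 52, 54, 70 | $n\le m$ |
| 12 | $n=2m$ |
| 28 | $n=4m$ |

Here $F(0)=\{0,1,2,4,5,11,20\}+\{0,50\}$, so $L_2$ is admissible. For this table,
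$$Z_4=\{0,1,50,51\},\quad Z_6=\{5,55\},\quad Z_{18}=\{2,52\},\quad Z_{70}=\{0,50\},\quad Z_{12}=Z_{28}=\{0\}.$$

**Lemma 12.** *There is a CFG for $L_2$ with the very weak 2-FCP.*

*Proof.* We have four finitely generated monoids
$$\begin{aligned}
W_1&=L_2/\{(0,0),(70,70)\}=\{(m,n):50\mid m,\ n\le m\},\\
W_2&=L_2/\{(0,0),(12,24)\}=\{(m,n):100\mid m,\ n=2m\},\\
W_3&=L_2/\{(5,15),(11,33)\}=\{(m,n):50\mid m,\ n\le3m\},\\
W_4&=L_2/\{(0,0),(28,112)\}=\{(m,n):100\mid m,\ n=4m\}.
\end{aligned}$$
Let $X=L_2/\{(0,0),(4,16)\}$. Its points have classes 0, 1, 50, 51, and those of class 0 are given by $n\le4m$. Let $Y=L_2/\{(2,3),(20,40)\}$. It consists of the points of class 0 with $n\le2m$ and those of class 50 with $n\le m-20$. Both $X$ and $Y$ are closed under adding $(100,0)$. Finally, $b^*=\{(ab,\varepsilon)\}^\triangleleft$.

Let $G$ have the initial nonterminal $S$ and the productions
$$\begin{aligned}
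B_i&\to\varepsilon\mid v+B_i &&(v\text{ a generator of }W_i),\\
A&\to\varepsilon\mid(100,0)+A\mid(100,j)+B_4 &&(j\le400),\\
A'&\to\varepsilon\mid(100,0)+A'\mid(100,j)+B_2 &&(j\le200),\\
V&\to\varepsilon\mid bV,\\
S&\to A\mid(4,j)+A &&(j\le16),\\
S&\to(1,i)+A'\mid(2,j)+A'\mid(20,l)+A' &&(i\le2,\ j\le3,\ l\le40),\\
S&\to aB_2Vb^2\mid a^2B_2Vb^5,\\
S&\to(\rho,j)+B_1 &&(\rho\in\{50,51,52,54,70\},\ j\le\rho),\\
S&\to(\rho,j)+B_3 &&(\rho\in\{5,11\},\ j\le3\rho),\\
S&\to(12,24)+B_2\mid(28,112)+B_4.
\end{aligned}$$
Assign $W_i,X,Y,b^*,L_2$ to $B_i,A,A',V,S$. The descriptions above show that every production is respected, so $L(G)\subseteq L_2$.

Conversely, $A$ and $A'$ generate all points of class 0 with $n\le4m$ and $n\le2m$, respectively. The first line for $S$ thus covers classes 0 and 4. The next two lines cover classes 1, 2, and 20, with $V$ supplying the points above the line $n=2m$. The last three lines cover the remaining classes. So $L(G)=L_2$, and the assignment is a 2-context-generated SPP. $\square$

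**Lemma 13.** *No CFG for $L_2$ has the weak FCP.*

*Proof.* Suppose that the SPP $X_A=L(G,A)^{\triangleright\triangleleft}$ is finitely context-generated. Apply Lemma 5 with $s=7/2$, and put $R=[T]-[c]$. Then
$$0\in R\subseteq F(7/2)=\{0,1,2,4\}\subseteq F(5/2)=\{0,1,2,4,5,11,55,61\}.$$
Since $2\notin F(2)$ and $p$ has slope at most 1, Lemma 3 gives:

$$\text{if $T'$ is $p$-stable, then no translate of $[T']$ inside $F(5/2)$ contains 2.} \tag{5}$$

Thus $2\notin R$. It follows that $R+1\subseteq\{1,2,5\}\subseteq F(5/2)$, so $1\notin R$ by (5). Also $R\ne\{0\}$, since $\{2\}\subseteq F(5/2)$. Hence $R=\{0,4\}$.

For $2<s\le3$ we have $E(s)=F(5/2)\subseteq F(0)$. Lemma 6, with $h=4$, $\beta=2$, and $\gamma=3$, shows that $n-2m\le D$ for all $x=(m,n)\in L(G,A)$ with $[c+x]=1$.

Let $t=c+(100k+1,0)$ with $k$ large. We claim that $t$ is a context of $L(G,A)$. If $x\in L(G,A)$, then $x+T\subseteq L_2$, so $[c+x]\in Z_4=\{0,1,50,51\}$.

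- If $[c+x]=0$, then $t+x$ has class 1 and lies in $L_2$.
- If $[c+x]=1$, then $t+x$ has class 2. By the bound above, it lies strictly below the line $n=2m$ once $k$ is large, independently of $x$.
- If $[c+x]\in\{50,51\}$, then $c+x$ satisfies $n\le m$. So does $t+x$, whose class is 51 or 52.

This proves the claim. A set and its closure have the same contexts, so $X_A=L_2/(T\cup\{t\})$ and $T\cup\{t\}$ is $p$-stable. But its classes have the translate $\{0,1,4\}+1=\{1,2,5\}$, contradicting (5). $\square$

**Theorem 14.** *There is a deterministic one-turn one-counter language contained in $a^*b^*$ that has a CFG with the very weak 2-FCP but no CFG with the weak FCP.*

## 6 One Context and One Kernel String

We now show that the number 2 in Theorems 11 and 14 cannot be lowered. We use the fact that semilinear sets are closed under Boolean operations [4].

**Lemma 15.** *If $L\subseteq a^*b^*$ has a CFG with the very weak 1-FCP, then it has one with the strong 1-FCP.*

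*Proof.* Call a set $\{(u,v)\}^\triangleleft$ a *residual*, and let $(X_A)_A$ be an SPP of residuals. It suffices to find a self-generating family of residuals containing $X_A$ for every $A$ that has a pump. We can then add an initial nonterminal with the top forms as right-hand sides, and it generates the residual $L$.

A regular residual has finitely many left quotients. They are residuals and form a self-generating family, so we may freely use finitely many regular residuals. This includes unary residuals, which are context-free and hence regular.

It remains to decompose a non-unary $X=X_A=L/\{t\}$, where $A$ has a pump $p$. We have $X=(p+X)\cup Y$ with $Y=X\setminus(p+X)$ semilinear. No two points of $Y$ differ by a positive multiple of $p$. A linear set with two independent periods has two such points, so $Y$ is a finite union of points and progressions $x+\mathbb Nq$ with $q\neq(0,0)$. We cover all but finitely many points of each progression by finitely many permitted subsets of $X$.

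Suppose $q$ is horizontal, $x=(m,n)$, and $t=(i,j)$. Then $X'=\{(a^{i+m},ab^{n+j})\}^\triangleleft$ is unary, and $a^mX'ab^n\subseteq X$ covers the progression except for $x$. The vertical case is symmetric.

Suppose $q$ is oblique, and let $z_k=t+x+kq\in L$. For each fixed $r\ge1$,

$$z_k-rp\notin L\quad\text{for all large }k. \tag{6}$$

Indeed, for large $k$ the point $x+kq-rp$ is in $\mathbb N^2$, and it cannot be in $X$ because $x+kq\in Y$.

We claim that for large $k$, every derivation tree of $z_k$ has a pump parallel to $q$. Otherwise Lemma 1 writes $z_k$ as a bounded vector plus many pumps, on each of which $\det(q,\cdot)$ is a nonzero integer. Since $\det(q,z_k)$ is constant, both signs occur. So the tree has pumps $q',q''$ on opposite sides of $q$. Let $r=|\det(q',q'')|$. Then $rp$ is an integer combination of $q',q''$, and $rq$ is a positive integer combination. For all large $l$,
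$$z_{k+lr}-rp\in z_k+\langle q',q''\rangle\subseteq L,$$
contradicting (6).

Fix $e\ge1$ such that every nonterminal with a pump parallel to $q$ has the pump $eq$. For large $k$, the claim gives such a nonterminal $B$ and an outside $c$ of $B$ with $z_k\in c+X_B$. Choose $l$ so that $v=c+leq-t$ is a nonzero point of $\mathbb N^2$. Then $t+v+X_B\subseteq L$, so $v+X_B\subseteq X$. This subset contains $x+(k+l'e)q$ for all $l'\ge l$. Using $e$ consecutive large values of $k$ completes the cover. $\square$

**Lemma 16.** *If $L\subseteq a^*b^*$ has a CFG with the very weak 1-FKP, then it has one with the strong 1-FKP.*

*Proof.* Write $\mathrm{cl}(w)=\{w\}^{\triangleright\triangleleft}$, and $w\preceq w'$ for $w'\in\mathrm{cl}(w)$. The relation $\preceq$ is reflexive, transitive, and compatible with concatenation. Let $(\mathrm{cl}(w_A))_A$ be an SPP, and let $P$ be the set of pumps of length at most $D$. By Lemma 1, $L\subseteq H+\langle P\rangle$ for a finite $H$. If $p$ is a pump of $A$, then $w_A\preceq w_A+p$. So there is a point $o=(I,I)$ such that

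$$x\preceq x+p\quad\text{for all $p\in P$ and all $x\ge o$ (componentwise).} \tag{7}$$

Suppose some row of $L$ is infinite. Then $P$ contains a horizontal vector. The rows $n<I$ are ultimately periodic, and (7) governs the others. Hence there are $J,e\ge1$ such that $(m,n)\in L$ and $m\ge J$ imply $(m+e,n)\in L$. This gives $a^J\preceq a^{J+e}$. Symmetrically, if some column is infinite, then $b^{J'}\preceq b^{J'+e'}$ for some $J',e'\ge1$.

Let $w$ be any substring of a string in $L$. We decompose $\mathrm{cl}(w)$ using only $\mathrm{cl}(o)$, $\mathrm{cl}(a^J)$, and $\mathrm{cl}(b^{J'})$.

A translate of $\mathrm{cl}(w)$ lies in $H+\langle P\rangle$. By Dickson's lemma, the points of $\mathrm{cl}(w)$ that are $\ge o$ are covered by finitely many sets $x+\langle P\rangle$ with $o\le x\in\mathrm{cl}(w)$. By (7), each of these satisfies
$$x+\langle P\rangle\subseteq\{x\}\cup\bigcup_{p\in P}\bigl((x-o+p)+\mathrm{cl}(o)\bigr)\subseteq\mathrm{cl}(w).$$

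The other points lie in finitely many rows and columns. If a row of $\mathrm{cl}(w)$ is infinite, so is a row of $L$, and $J,e$ are defined. For each residue modulo $e$, take the first point $(m,n)$ of that row of $\mathrm{cl}(w)$ with $m>J$ and $m$ of that residue, if there is one. The subset $(m-J,n)+\mathrm{cl}(a^J)$ of $\mathrm{cl}(w)$ covers it and all later points of that residue. Columns are symmetric.

Now take those of $o$, $a^J$, $b^{J'}$, and the $w_A$ that are defined and are substrings of strings in $L$. Their closures form a self-generating family. Declare $\mathrm{cl}(w_A)$ initial whenever $A$ is. $\square$

**Theorem 17.** *The strong, weak, and very weak 1-FCP define the same class of subsets of $a^*b^*$. So do the strong, weak, and very weak 1-FKP.*

## 7 Two Separations That Do Not Occur in $a^*b^*$

Call a CFG *closed* if every $L(G,A)$ is a closed set. Closed sets serve as nonterminals in Clark's work [1,3], and [7, Lemma 7] gives a context-free language with no closed CFG.

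**Lemma 18.** *Every context-free $L\subseteq a^*b^*$ has a closed linear CFG.*

*Proof.* Let $\Delta$ consist of $(1,0)$, $(0,1)$, and the nonzero periods in a semilinear representation of $L$. A *$\Delta$-vector* is a nonzero vector of $\mathbb Z^2$ parallel to a member of $\Delta$. Let $\mathcal B$ be the Boolean algebra of subsets of $\mathbb Z^2$ generated by the half-planes $\det(d,x)\ge i$, for $d\in\Delta$ and $i\in\mathbb Z$, and the cosets of the groups $k\mathbb Z^2$, $k\ge1$. We need two facts, which adapt standard arguments about semilinear sets [4] to keep track of directions.

First, $x+\langle P\rangle\in\mathcal B$ for every finite set $P$ of $\Delta$-vectors. This is clear when $P$ is linearly independent. Otherwise take an integer relation $\sum_p\lambda_pp=0$ with some $\lambda_p>0$. By subtracting it repeatedly, we can represent any element of $\langle P\rangle$ so that some $p$ with $\lambda_p>0$ has coefficient less than $\lambda_p$. Thus $\langle P\rangle$ is a finite union of translates of monoids $\langle P\setminus\{p\}\rangle$, and induction applies. In particular, $L\in\mathcal B$.

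Second, every subset of $\mathbb N^2$ in $\mathcal B$ is a finite union of sets $x+\langle P\rangle$, with $P$ a finite set of $\Delta$-vectors in $\mathbb N^2$. It suffices to consider the intersection of a coset of $k\mathbb Z^2$ with a convex polyhedron in the first quadrant whose sides are parallel to members of $\Delta$. The polyhedron is a bounded set plus a cone generated by a set $P$ of at most two $\Delta$-vectors in $k\mathbb N^2$. The intersection is then a finite set plus $\langle P\rangle$.

For a finite set $Q$ of $\Delta$-vectors in $\mathbb N^2$, let
$$Y_Q=L/\langle Q\rangle=\mathbb N^2\setminus\bigl((\mathbb N^2\setminus L)+\langle-Q\rangle\bigr).$$
This set is closed, and it belongs to $\mathcal B$ by the two facts. We build a grammar with nonterminals $A_Q$, starting from the initial nonterminal $A_\emptyset$. Give $A_Q$ the productions $A_Q\to q+A_Q$ for $q\in Q$. Decompose $Y_Q$ by the second fact, and treat each part $x+\langle P\rangle$ as follows.

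- If every member of $P$ is parallel to a member of $Q$, then $x+\langle P\rangle\subseteq H+\langle Q\rangle$ for a finite $H\subseteq x+\langle P\rangle$. Add $A_Q\to h$ for $h\in H$.
- Otherwise add $A_Q\to A_{Q\cup P}$ and process $A_{Q\cup P}$. Note that $x+\langle P\rangle\subseteq Y_{Q\cup P}\subseteq Y_Q$.

The second case increases the number of directions in $Q$, which is at most $|\Delta|$. So the construction terminates. Downward induction on that number shows that $A_Q$ generates exactly $Y_Q$, and $Y_\emptyset=L$. $\square$

Let
$$L_3=\{a^ib^jc^k : |i-k|\le j\le i+k\ \text{ or }\ 2i\le j\le3i\}.$$
The first alternative is generated by $S\to aSc\mid PQ\mid aPbQc$, $P\to\varepsilon\mid aPb$, $Q\to\varepsilon\mid bQc$. The second is clearly context-free, so $L_3$ is too.

**Lemma 19.** *No CFG for $L_3$ is closed.*

*Proof.* Identify $a^ib^jc^k$ with $(i,j,k)$. Points of $L_3$ with $j=0$ and $i>0$ satisfy $i=k$. So a derivation of $a^nc^n$, for large $n$, contains a nonterminal $A$ with a pump $(e,0,e)$, and $X=L(G,A)$ contains a string in $a^+c^+$. The contexts of $X$ therefore have the form $(a^s,c^{s'})$, with $s-s'$ fixed. For some $s_0,s_0'$, they include $(a^{s_0+le},c^{s_0'+le})$ for all $l\ge0$. Put $t=(s_0,0,s'_0)$. We claim that

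$$\text{if $(i,j,k)\in t+X$ and $j>i+k$, then $3i-j\ge0$ and $k-i\ge-2e$.} \tag{8}$$

Such a point must satisfy $2i\le j\le3i$. Take the least $l$ with $2(i+le)>j$, so that $2(i+le)\le j+2e$. The point $(i+le,j,k+le)$ lies in $L_3$ and must satisfy the first alternative. Hence $j\le2(i+le)+k-i\le j+2e+k-i$, proving (8).

Let $x_n=(n+s_0',3n,n+s_0)$. Any context of $X$ turns $x_n$ into a point $(i,3n,i)$ with $i\ge n$. This point satisfies the first alternative if $3n\le2i$, and the second otherwise. So if $X$ is closed, it contains every $x_n$.

Apply Lemma 1 to trees with root $A$ and yield $x_n$. Some fixed pump $q=(q_1,q_2,q_3)$ occurs unboundedly often in the resulting sums. Thus for each $r$ there are arbitrarily large $n$ with $x_n\pm rq\in X$. For large $n$, (8) applies to both points $t+x_n\pm rq$ and gives
$$3(s_0+s_0')\pm r(3q_1-q_2)\ge0,\qquad \pm r(q_3-q_1)\ge-2e.$$
As $r$ is arbitrary, $q$ is a positive multiple of $(1,3,1)$. But if $B\Rightarrow^*uBv$ in a grammar for a subset of $a^*b^*c^*$, then $u$ and $v$ are each a power of one letter. So a pump has at most two nonzero coordinates, a contradiction. $\square$

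**Theorem 20.** *Every context-free subset of $a^*b^*$ has a closed linear CFG, but some context-free subset of $a^*b^*c^*$ has no closed CFG.*

A grammar that is closed and has the weak FCP has the strong FCP. The language $L_1$ shows that the corresponding statement about languages is false, and likewise for the FKP.

Finally, [7, Proposition 2] shows that the FCP and the FKP define incomparable classes. Its example of a language with the FCP but without the FKP lies in $a^*b^*$. No example in the other direction does.

**Proposition 21.** *If $L\subseteq a^*b^*$ has a CFG with the very weak FKP, then it has a linear CFG with the very weak FCP.*

*Proof.* Let $X_A=K_A^{\triangleright\triangleleft}$ form an SPP, with each $K_A$ finite. For a sentential form $\alpha$ derived from an initial nonterminal, let $K_\alpha$ and $X_\alpha$ result from substituting $K_A$ and $X_A$ for each $A$. Both are nonempty subsets of $L$, and by (1) they have the same contexts. So
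$$Y_\alpha=L/K_\alpha=L/X_\alpha$$
is finitely context-generated and contains $(0,0)$. If $\alpha$ derives $\beta$, then $X_\beta\subseteq X_\alpha$, so $Y_\alpha\subseteq Y_\beta$. If $p$ is a pump of a nonterminal in $\alpha$, then $p+X_\alpha\subseteq X_\alpha$, so $p+Y_\alpha\subseteq Y_\alpha$.

Take a new initial nonterminal $S$. For each derivation tree with an initial root and at most $D$ nodes, choose a corresponding derivation $\alpha_0,\dots,\alpha_l=z$. Introduce new nonterminals $B_0,\dots,B_l$ and the productions
$$S\to z+B_l,\qquad B_i\to B_{i-1}\ \ (i\ge1),\qquad B_0\to\varepsilon,\qquad B_i\to p+B_i,$$
where $p$ ranges over the pumps of length at most $D$ of the nonterminals in $\alpha_i$. Assigning $L$ to $S$ and $Y_{\alpha_i}$ to $B_i$ respects these productions. By Lemma 1, the new grammar generates all of $L$. Hence the assignment is a finitely context-generated SPP. $\square$

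## 8 Conclusion

The differences between the strong, weak, and very weak properties do not depend on nondeterminism or on closures that fail to be context-free. Within $a^*b^*$, they appear exactly when the number of contexts or kernel strings per nonterminal reaches two. We leave open whether a subset of $a^*b^*$ can have a single grammar with both weak properties and no grammar with either strong property, and whether the language classes studied here have decidable membership problems for context-free subsets of $a^*b^*$.
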